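# Overparametrization at all widths: BBP transitions at initialization with growing teachers and students

Claude

*Autonomous unpublished manuscript*

## Abstract

The curvature of a loss at a random initialization can reveal a planted signal before training starts. For a quadratic student with $p$ nodes and a quadratic teacher with $p^*$ nodes, Annesi, Bocchi and Cammarota predicted that this happens through a Baik–Ben Arous–Péché (BBP) transition. When $p\to\infty$ after the input dimension $N$, their transition is discontinuous and lies at $p^*(1+a)/2$ samples per dimension, where $a>0$ is a parameter of the loss. We prove this prediction for the lowest eigenvector, and we determine the threshold and the overlap when both widths grow with $N$, for any $p^*\le N^{1-\epsilon}$ and any $p\ge\epsilon p^*$. For $p\gg p^*$ the predicted formula holds exactly when $p^*=o(\log N)$. Once $p^*$ exceeds an explicit multiple of $\log N$, the transition is continuous and lies at the weak-recovery value $p^*/2$, without sending $a$ to zero. For comparable widths a cubic equation gives the gain from overparametrization. For a fixed teacher we also find the finite-$N$ position of the discontinuous transition and show that its profile is a Gumbel law.

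## 1 Introduction

In many inference problems the gradient at a random point carries almost no information about the signal, while the Hessian does. As data are added, eigenvalues leave the bulk of the spectrum and their eigenvectors align with the signal. This is a BBP transition [2]. It underlies spectral initialization in phase retrieval [3, 4] and has been used to interpret the early stage of gradient descent [5].

Annesi, Bocchi and Cammarota [1] asked how overparametrization affects this transition in two-layer quadratic networks. By a diagrammatic computation at fixed widths $p$ and $p^*$, they obtained equations for the threshold and the overlap, and found that the transition can be continuous or discontinuous. Letting $p\to\infty$ afterwards, they found a discontinuous transition at $p^*(1+a)/2$. This reaches the weak-recovery threshold $p^*/2$ of [4, 6] only as $a\to0$. In their simulations, discontinuous transitions occur well before the predicted point.

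A rigorous theory now exists at fixed widths. It covers spectral estimators with scalar weights [7, 8], Hessians that depend on finitely many projections of the data [9], and the edges of block Wishart matrices [10]. Krzakala, Mergny and Piccolo [11] prove the BBP transition for bounded matrix weights of fixed size. Montanari and Wang [12] treat Hessians along gradient descent, with the width sent to infinity after the dimension. Bocchi, Biroli, Cammarota and Ricci-Tersenghi [13] give a heuristic finite-size theory of discontinuous transitions at power-law edges. In it, the outlier competes with eigenvalues attached to extreme samples, a type of eigenvalue studied rigorously in [14, 15]. These works do not let the widths grow with the dimension.

Here we allow both widths to grow. The teacher may have up to $N^{1-\epsilon}$ nodes, and there is no upper bound on the student. When the teacher grows, the threshold is the larger of two terms. One depends only on $p^*/p$. The other is set by the most extreme sample and disappears when $p^*\gg\log N$. The formula of [1] is one limit of the second term. The same analysis is precise enough to give the finite-$N$ law of the transition for a fixed teacher.

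The main tool is a resolvent estimate for sums of matrices $K\otimes xx^\top$. It allows $K$ to be indefinite, to depend on $x$, and to have size $N^{1-\epsilon}$. We add the samples one at a time, with a deterministic compensation that makes the resolvent almost a martingale. The idea comes from barrier arguments [16, 17] and the method of characteristics [18]. Our comparison of a very wide student with a scalar-weighted matrix is a quantitative version of a step in [12]. We obtain overlaps by differentiating an extreme eigenvalue, a standard device used for example in [19].

## 2 The model

We use the setting of [1]. The rows of the teacher $W^*\in\mathbb R^{p^*\times N}$ and of the student $W\in\mathbb R^{p\times N}$ are independent and uniform on the sphere of radius $\sqrt N$. There are $M=\alpha N$ independent inputs $x_\mu\sim\mathcal N(0,I_N/N)$. For an input $x$ put
$$u=W^*x,\qquad \lambda=Wx,\qquad y=|u|^2/p^*,\qquad \hat y=|\lambda|^2/p .$$
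For fixed $a>0$ the loss is $\mathcal L=\frac12\sum_\mu(y_\mu-\hat y_\mu)^2/(a+y_\mu)$. Its rescaled Hessian acts on $\mathbb R^p\otimes\mathbb R^N$ as
$$H=\frac p2\nabla^2_W\mathcal L=\sum_{\mu=1}^M C_\mu\otimes x_\mu x_\mu^\top,\qquad C_\mu=\frac{(\hat y_\mu-y_\mu)I_p+\frac2p\lambda_\mu\lambda_\mu^\top}{a+y_\mu}.\tag{1}$$
Let $h_1\le h_2\le\cdots$ be its eigenvalues and $v_1$ any unit eigenvector for $h_1$. Let $\Pi_*$ project onto the span of the teacher nodes, and put $\Pi=I_p\otimes\Pi_*$. The overlap is $m=\|\Pi v_1\|$.

The parameters $p,p^*,\alpha$ may depend on $N$. We assume throughout that, for some fixed $\epsilon>0$,
$$p^*\le N^{1-\epsilon},\qquad p\ge\epsilon p^*,\qquad \epsilon\le\alpha/p^*\le1/\epsilon .\tag{2}$$

Expectations in Section 3 refer to independent variables $y\sim\chi^2_{p^*}/p^*$ and $\hat y\sim\chi^2_p/p$. Let $S$ equal $3\hat y$ with probability $1/p$ and $\hat y$ otherwise. Then $(S-y)/(a+y)$ represents a randomly chosen eigenvalue of $C_\mu$. For $p=\infty$ set $S=\hat y=1$. Define
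$$R=\frac{y-S}{a+S},\qquad \psi_s=\frac{s(y-S)}{a+sS+(1-s)y}=\frac{sR}{1-(s-1)R},\qquad \mu_k=\mathbb E[(y-1)R^k],$$
and, for $0<s\le1$,
$$V(s)=\alpha\mathbb E\psi_s^2,\qquad z(s)=-\frac{1+\alpha\mathbb E\psi_s}{s},\qquad \theta(s)=\frac{1-\alpha\mathbb E[(y-1)\psi_s]}{s}.\tag{3}$$
The function $z$ parametrizes energies to the left of the bulk, and $\theta=0$ is the outlier equation of [1], whose variable is $g=-ps/2$. Since $s\partial_s\psi_s=\psi_s(1+\psi_s)$ and $\psi_s>-1$, the function $V$ increases, and
$$s^2z'=1-V,\qquad -s^2\theta'=1-V+\alpha\mathbb E[y\psi_s^2].\tag{4}$$

## 3 Results

This section states the thresholds. The proofs are in Appendices A–D. Limits of random variables are in probability unless stated otherwise.

### 3.1 BBP Transition with Growing Widths

For $\omega\ge0$ and $\delta>0$ let
$$\chi_\omega(\delta)=1-\frac{1+\omega}{\delta}-\frac{2\omega\delta}{(\delta+2)^2}.$$
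This function increases from $-\infty$ to $1$, because $2\delta^2(2-\delta)<(\delta+2)^3$. Call its zero $\delta_c(\omega)$. With $\mathcal I(x)=x-1-\log x$ and $0\le\ell<\infty$, put
$$\gamma=\max\Big\{\frac{y-\hat y}{a+y}\ :\ y,\hat y>0,\ \ \mathcal I(y)+\frac{\mathcal I(\hat y)}{\omega}\le2\ell\Big\}.\tag{5}$$
For $\omega=0$ the constraint means $\hat y=1$ and $\mathcal I(y)\le 2\ell$. For $\ell=\infty$ put $\gamma=1$.

**Theorem 1 (growing teacher).** *Assume (2) and*
$$p^*\to\infty,\qquad \frac{p^*}{p}\to\omega,\qquad \frac{\log N}{p^*}\to\ell\in[0,\infty],\qquad \frac{2\alpha}{p^*}\to\delta .$$
*The transition lies at*
$$\alpha_{\rm BBP}=\frac{p^*}{2}\,\delta_{\rm BBP},\qquad \delta_{\rm BBP}=\max\{\delta_c(\omega),\,(1+a)\gamma\},\tag{6}$$
*in the following sense. If $\delta<\delta_{\rm BBP}$, then $m\to0$. If $\delta>\delta_{\rm BBP}$, then $m^2\to\chi_\omega(\delta)>0$, and $h_{pp^*+1}-h_1$ exceeds a positive constant with probability tending to one.*

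The transition is therefore discontinuous exactly when $(1+a)\gamma>\delta_c(\omega)$.

If $p^*\gg\log N$, then $\gamma=0$, and neither the threshold nor the overlap depends on $a$. A student of the same width as the teacher has $\delta_c(1)\approx2.65$. A much wider one has $\delta_c(\omega)=1+\frac{11}{9}\omega+O(\omega^2)$.

If $1\ll p^*\ll\log N$, then $\gamma=1$. Adding student nodes lowers the threshold until
$$\frac{p}{p^*}=\frac1a\Big(1+\frac{2(1+a)^2}{(3+a)^2}\Big).\tag{7}$$
Beyond this ratio the transition is discontinuous and stays at $p^*(1+a)/2$.

For a fixed teacher, the equations of [1] hold whatever the student width.

**Theorem 2 (fixed teacher).** *Fix $p^*$. Let $\alpha$ converge in $(0,\infty)$, and let $p$ converge in $\mathbb N\cup\{\infty\}$ at any rate. Evaluate (3) at the limits and put $s_e=\sup\{s\le1:V(s)<1\}$.*

1. *If $\theta(s_e)>0$, then $m\to0$.*
2. *If $\theta(s_e)<0$, then $\theta$ has a unique zero $s_*\in(0,s_e)$. In this case $h_1\to z(s_*)$ and $m^2\to-z'(s_*)/\theta'(s_*)>0$.*

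*If $p\to\infty$, the first case holds for $\alpha<p^*(1+a)/2$ and the second for $\alpha>p^*(1+a)/2$. At this threshold the limit of $m^2$ jumps from $0$ to $ap^*/((1+a)p^*+4)$.*

**Infinite overparametrization limit.** Take $p\gg p^*$. Then $\gamma=(y_\ell-1)/(a+y_\ell)$, where $y_\ell\ge1$ solves $\mathcal I(y_\ell)=2\ell$. Thus $(1+a)\gamma\le1$ exactly when $\ell\le\ell_a:=\frac12\mathcal I(2+1/a)$. The two theorems give the following regimes.

| Teacher width | $\alpha_{\rm BBP}/(p^*/2)$ | Transition |
|---|---|---|
| $p^*\ll\log N$ | $1+a$ | discontinuous |
| $\ell_a<\ell<\infty$ | $(1+a)(y_\ell-1)/(a+y_\ell)$ | discontinuous |
| $0\le\ell\le\ell_a$ | $1$ | continuous |

For $a=1$ the last regime starts at $p^*\approx2.22\log N$.

### 3.2 Finite $N$ BBP Transition

Fix $p^*$ and suppose that $\mathbb ER^2<\mu_1$. By Theorem 2 there is a discontinuous transition, whose position and jump are
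$$\alpha_{\rm BBP}=\frac1{\mu_1}=\frac{p^*}{2\,\mathbb E[(a+S)^{-1}]},\qquad m_c^2=\frac{\mu_1-\mathbb ER^2}{\mu_1+\mu_2}.\tag{8}$$
The denominator is positive, since $\mu_1+\mu_2=\mu_1-\mathbb ER^2+\mathbb E[yR^2]$.

Let $\varsigma=3$ if $p=1$ and $\varsigma=1$ otherwise, and put $R_+=(y-\varsigma\hat y)/(a+\varsigma\hat y)$. Using the actual value of $p$ at size $N$, define $r_N$ by $\alpha_{\rm BBP}N\,\mathbb P(R_+>r_N)=1$. Then set
$$\frac1{\alpha_N}=\mu_1+\frac{\mu_1+\mu_2}{r_N}+\frac{\mu_2+\mu_3}{r_N^2},\qquad w_N=\frac{\mu_1+\mu_2}{\mu_1^2\,\beta(r_N)\,r_N^2},\qquad \beta(r)=\frac{p^*}2\Big(a+\frac{p}{p+p^*r}\Big).$$

**Theorem 3 (critical window).** *Fix $p^*$, and let $p$ converge in $\mathbb N\cup\{\infty\}$ to a value at which $\mathbb ER^2<\mu_1$. This condition is automatic if $p\to\infty$. Suppose that $\alpha-\alpha_{\rm BBP}\to0$ and $(\alpha-\alpha_N)/w_N\to x\in[-\infty,\infty]$. Then $m^2$ converges in law to a variable that equals the limit of $m_c^2$ with probability*
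$$\phi(x)=\exp(-e^{-x})$$
*and equals $0$ otherwise.*

The proof shows that $r_N$ has order $\log N$. The transition is thus shifted down by order $1/\log N$, while its width is only of order $1/\log^2N$. More precisely, $r_N\sim2\log N/(ap^*)$ for $p\ll\log N$, and $r_N\sim2\log N/((1+a)p^*)$ for $p\gg\log N$.

## 4 Conclusion and Discussion

We have determined when the direction of lowest curvature at initialization is informative, for widths that range from constants to almost linear teachers and arbitrarily wide students. Three conclusions follow.

**A logarithmically wide teacher removes the need to tune the loss.** The factor $1+a$ in [1] is caused by rare samples with large labels. When the teacher has enough nodes, the dataset contains no such sample, and a very wide student attains $p^*/2$ at fixed $a$.

**The gain from overparametrization depends on the ratio of the widths.** For a growing teacher it is described by $\delta_c(p^*/p)$. When $p^*\ll\log N$, it stops at the ratio (7).

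**One sample sets the finite-size threshold.** This proves, for the present model, the mechanism proposed in [1, 13]. The shift and the fluctuations have different orders here, unlike at the power-law edges of [13].

Our results concern the lowest eigenvector. They do not exclude informative eigenvectors higher in the spectrum. Teachers with $p^*$ proportional to $N$ and students with $p\ll p^*$ are not covered.

## A The Resolvent Flow

Below, $c$ and $C$ are positive constants that may change from line to line, and "w.h.p." means with probability tending to one. We use three known inequalities.

**(T1) Hanson–Wright and nets [20].** Let $\xi$ be a centred Gaussian vector whose covariance has trace at most $C$ and norm at most $C/N$. For $\tau\le1$,
$$\mathbb P\big(|\xi^\top B\xi-\mathbb E\xi^\top B\xi|>\tau\|B\|\big)\le2e^{-cN\tau^2}.$$
The norm of a symmetric $k\times k$ matrix is at most twice the largest absolute value of its quadratic form on a fixed set of $9^k$ unit vectors.

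**(T2) Matrix Freedman [21].** Let $\xi_j$ be symmetric matrix martingale differences of dimension at most $N^2$, with $\|\xi_j\|\le b$ and $\|\sum_j\mathbb E_{j-1}\xi_j^2\|\le b^2$. With probability at least $1-N^{-10}$, all partial sums have norm at most $Cb\log N$.

**(T3) Burkholder–Rosenthal [22].** Put $\|X\|_q=(\mathbb E\operatorname{Tr}|X|^q)^{1/q}$. For symmetric matrix martingale differences and $q\ge2$,
$$\Big\|\sum_j\xi_j\Big\|_q\le C_q\Big\|\sum_j\mathbb E_{j-1}\xi_j^2\Big\|_{q/2}^{1/2}+C_q\Big(\sum_j\|\xi_j\|_q^q\Big)^{1/q},$$
where $C_q$ does not depend on the dimension.

We also use an algebraic fact. If $A\succ0$ and $Y=X^\top A^{-1}X\succ0$, then
$$\lambda_{\min}(A+XKX^\top)\ \text{ and }\ \lambda_{\min}(Y^{-1}+K)\ \text{ have the same sign.}\tag{9}$$
This follows by congruence, since $A^{-1/2}XY^{-1/2}$ is an isometry.

For $x\sim\mathcal N(0,I_N/N)$ write $\mathbf x=I_p\otimes x$, so that $\mathbf xK\mathbf x^\top=K\otimes xx^\top$. The normalized partial trace of a given matrix $B$ is the $p\times p$ matrix $\operatorname{tr}_NB=\mathbb E_x[\mathbf x^\top B\mathbf x]$.

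**Proposition 4.** *Fix $c_0\in(0,1)$, and let $p\le N^{1-c_0}$ and $c_0N\le M\le N^2$. Let $(K_\mu,x_\mu)$ be independent copies of $(K,x)$, where $K\succ-I$ is a symmetric $p\times p$ matrix that may depend on $x$. Assume that $\Psi=(I+K)^{-1}-I$ satisfies $\|\Psi\|\le N^{o(1)}$ surely, and put $\Sigma=\mathbb E[\mathbf x\Psi\mathbf x^\top]$. Suppose deterministic matrices $A_0,\Omega$ satisfy*
$$M\mathbb E[\mathbf x\Psi^2\mathbf x^\top]+c_0I\preceq\Omega\preceq N^{o(1)}A_0,$$
$$\|\operatorname{tr}_NA_0^{-1}-I\|\le N^{-c_0},\qquad \|\operatorname{tr}_N(A_0^{-1}\Omega A_0^{-1})\|\le1-c_0 .$$
*Fix $\kappa>0$ and a deterministic unit vector $v$. For large $N$, with probability at least $1-1/N$, the matrix*
$$A_M=A_0+\sum_{\mu\le M}K_\mu\otimes x_\mu x_\mu^\top+M\Sigma$$
*is positive definite, and $G=A_M^{-1}$ satisfies*
$$\|G\|\le CN^\kappa,\qquad \|\operatorname{tr}_NG-I\|+|v^\top(G-A_0^{-1})v|\le N^{-c_0/12}.$$

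*Proof.* Put $\nu=N^{-c_0/3}$. We may take $\kappa<c_0/60$.

**Step 1: change of variables.** Let $\mathbf b=\Omega^{-1/2}\mathbf x$ and $\tilde v=\Omega^{-1/2}v$. Write $\langle B\rangle=\mathbb E_x[\mathbf b^\top B\mathbf b]$ and $\tilde\Sigma=\mathbb E[\mathbf b\Psi\mathbf b^\top]$. The map $\langle\cdot\rangle$ is bounded and preserves order. We have
$$\mathbb E[\mathbf b\Psi^2\mathbf b^\top]\preceq I/M,\qquad \mathbb E[\mathbf b\mathbf b^\top]\preceq CI/N.$$
Cauchy–Schwarz then gives $\|\tilde\Sigma\|\le C(MN)^{-1/2}$.

Let $B$ be symmetric of rank at most $2p$, and let $P$ project onto its range. For unit vectors $e,e'$, apply Cauchy–Schwarz to $e'^\top\langle B\rangle e=\mathbb E[(P\mathbf be')\cdot(B\mathbf be)]$. Since $\mathbb E|P\mathbf be'|^2\le Cp/N\le C\nu^3$, we get
$$\langle B\rangle^2\preceq C\nu^3\langle B^2\rangle.\tag{10}$$
By (T1), any given symmetric $B$ satisfies
$$\|\mathbf b^\top B\mathbf b-\langle B\rangle\|\le\nu\|B\|\tag{11}$$
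outside an event of probability $e^{-N^c}$.

**Step 2: a stopped process.** Start from $F_0=\Omega^{1/2}A_0^{-1}\Omega^{1/2}$, which has norm $N^{o(1)}$. Given $F_k\succ0$, put $e_k=\|\langle F_k\rangle-I\|$ and $n_k=\|\langle F_k^2\rangle\|$. Freeze the process as soon as one of the following fails:
$$\|F_k\|\le N^\kappa,\qquad e_k\le\nu^{1/2},\qquad n_k\le3/c_0 .\tag{12}$$
Otherwise set $\hat F=(F_k^{-1}+\tilde\Sigma)^{-1}\succ0$. The resolvent identity gives
$$\|\hat F-F_k\|\le CN^{2\kappa-1},\qquad \hat F-F_k=-\hat F\tilde\Sigma\hat F+O\big(N^{3\kappa}/(MN)\big).\tag{13}$$
Call sample $k+1$ *good* if it satisfies (11) for $B=\hat F$, $\hat F^2$ and $\hat F\tilde v\tilde v^\top\hat F$. For a good sample set $F_{k+1}=(\hat F^{-1}+\mathbf bK\mathbf b^\top)^{-1}$. For any other sample set $F_{k+1}=\hat F$. If all samples are good and (12) never fails, then $F_M=\Omega^{1/2}G\Omega^{1/2}$.

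For a good sample, $Y=\mathbf b^\top\hat F\mathbf b$ obeys $\|Y-I\|\le e_k+CN^\kappa\nu$. Since $I+K\succeq N^{-o(1)}I$, (9) shows that $F_{k+1}$ exists and is positive definite. The Woodbury formula gives $F_{k+1}=\hat F+T$, where
$$T=\hat F\mathbf b\Psi'\mathbf b^\top\hat F,\qquad \Psi'=(I-\Psi(Y-I))^{-1}\Psi .$$
Set $T=0$ if the sample is not good. Because $\|\Psi\|\|Y-I\|=o(1)$, we have
$$\pm(\Psi'-\Psi)\preceq2\|Y-I\|\Psi^2,\qquad \Psi'^2\preceq(1+o(1))\Psi^2 .$$
Also $\|\mathbf b^\top\hat F^2\mathbf b\|\le n_k+o(1)$ for a good sample. Hence
$$\|T\|\le N^{o(1)},\qquad \mathbb E_kT^2\preceq\frac{n_k+o(1)}M\hat F^2 .\tag{14}$$
In the drift $\Delta_k=\mathbb E_kF_{k+1}-F_k$, the leading term $\hat F\tilde\Sigma\hat F$ of $\mathbb E_kT$ cancels against (13). This leaves
$$\pm\Delta_k\preceq\frac CM\big[(e_k+N^\kappa\nu)\hat F^2+\nu I\big],\qquad \|\Delta_k\|\le\frac{CN^{2\kappa}\nu^{1/2}}M.\tag{15}$$

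**Step 3: the partial traces.** The matrices $T$ and $T'=\hat FT+T\hat F+T^2$ have rank at most $2p$ and norm at most $N^{2\kappa}$. By (14), their conditional second moments have norm at most $CN^{4\kappa}/M$. By (10) and (T2), the martingale parts of $\langle F_k\rangle$ and $\langle F_k^2\rangle$ stay below $\nu$, outside an event of probability $2N^{-10}$. Then (15) gives
$$e_k\le CN^\kappa\nu+\frac CM\sum_{j<k}e_j ,$$
so $e_k\le CN^\kappa\nu<\nu^{1/2}$ by Gronwall's lemma.

Next, $\mathbb E_kF_{k+1}^2\preceq(F_k+\Delta_k)^2+\mathbb E_kT^2$. By (14) and (15),
$$n_k\le1-\frac{c_0}2+\frac1M\sum_{j<k}n_j^2 .$$
Comparison with $\dot n=n^2$ on $[0,1]$ yields $n_k\le2/c_0$.

**Step 4: the norm.** The total drift has norm at most one. Apply (T3) to the martingale part of $F_k$, and use (14) and $MpN\le N^4$. For fixed $q$ this gives
$$\|F_k\|_q^2\le N^{8/q+o(1)}+\frac{C_q}M\sum_{j<k}\|F_j\|_q^2 .$$
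By Gronwall's lemma, $\mathbb E\operatorname{Tr}F_k^q\le N^{4+o(1)}$. Take $q>10/\kappa$. Markov's inequality then gives $\max_k\|F_k\|\le N^\kappa$ with probability at least $1-N^{-3}$.

The bounds of Steps 3 and 4 hold up to and including the freezing time. Hence (12) never fails on these events.

**Step 5: one matrix element.** For a good sample, $|\mathbf b^\top\hat F\tilde v|^2\le CN^{2\kappa}\nu$. Also $\mathbb E_k|\Psi\mathbf b^\top\hat F\tilde v|^2\le CN^{2\kappa}/M$. Therefore
$$|\tilde v^\top T\tilde v|\le N^{3\kappa}\nu,\qquad \mathbb E_k(\tilde v^\top T\tilde v)^2\le CN^{4\kappa}\nu/M.$$
By (T2) and (15), $|\tilde v^\top(F_M-F_0)\tilde v|\le N^{3\kappa}\nu^{1/2}=o(N^{-c_0/12})$. ∎

## B Reduction to Orthonormal Nodes

All three theorems will follow from the function
$$\Lambda(t)=\lambda_{\min}(H+t\Pi),$$
which we compute to accuracy $\eta=(\log N)^{-5}$. We first replace $H$ by a simpler matrix.

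**Lemma 5.** *Put $g=\sqrt Nx$. Let $J$ be a deterministic symmetric matrix with trace norm at most $2$ and $\|J\|\le\varepsilon/p^*$, where $1/N\le\varepsilon\le C$. Let $\Phi$ be a fixed smooth function of finitely many forms $g^\top Q_jg$, with $Q_j\succeq0$ and $\operatorname{Tr}Q_j=1$. Assume that $\Phi$ and its gradient are polynomially bounded on nonnegative arguments. With $\xi=(g^\top Jg-\operatorname{Tr}J)\Phi$, w.h.p.*
$$\Big\|\sum_\mu\xi_\mu x_\mu x_\mu^\top\Big\|\le\sqrt\varepsilon\,(\log N)^C .$$

*Proof.* For a unit vector $v$, Gaussian integration by parts gives
$$\mathbb E[\xi(v\cdot g)^2]=\mathbb E\big[Jg\cdot\nabla(\Phi\,(v\cdot g)^2)\big]=O(\|J\|),$$
because $v^\top Jg$ and $g^\top JQ_jg$ are $O(\|J\|)$ in every $L^q$. The mean of the sum therefore has norm $O(\alpha\|J\|)=O(\varepsilon)$.

Since $\|J\|_F^2\le2\varepsilon/p^*$, we have $M\|\mathbb E[\xi^2|x|^2xx^\top]\|\le C\varepsilon$. Moreover $|\xi||x|^2\le\sqrt\varepsilon(\log N)^C$ outside an event of probability $N^{-10}$. Truncate at this level and apply (T2). ∎

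We define a *reduced model* $(H^\circ,\Pi^\circ)$ in two ways, according to the student width.

- **Matrix case, $p\le p^*e^{\sqrt{\log N}}$.** Put $Z=W/\sqrt N$, $\Gamma=(ZZ^\top)^{1/2}$ and $Z^\circ=\Gamma^{-1}Z$. Project the teacher nodes off the student span and orthonormalize them in the same way. Let $H^\circ$ and $\Pi^\circ$ be the Hessian and the teacher projector for these mutually orthogonal nodes, rescaled to length $\sqrt N$.
- **Scalar case, $p>p^*e^{\sqrt{\log N}}$.** Orthonormalize only the teacher, which gives labels $y_\mu^\circ$. Let $H^\circ=\sum_\mu\frac{1-y^\circ_\mu}{a+y^\circ_\mu}x_\mu x_\mu^\top$ and $\Pi^\circ=\Pi_*$. This model has blocks of size one, with $S=\hat y=1$ and $\varsigma=1$.

**Lemma 6.** *W.h.p., $|\Lambda(t)-\lambda_{\min}(H^\circ+t\Pi^\circ)|\le\eta$ for all $|t|\le C$.*

*Proof.* We orthonormalize at most $N^{1-\epsilon/2}$ random unit vectors. By the standard singular value bounds [20, §4.6], their Gram matrix is w.h.p. $I+O(N^{-c})$ in norm, and $\|W\|\le C(\sqrt p+\sqrt N)$. Condition on such nodes. The normalized frames then move by $O(N^{-c})$ in norm.

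Both $y$ and $\hat y$ are nonnegative forms in $g$ with trace one. Orthonormalization changes their matrices by traceless matrices of norm $O(N^{-c}/p^*)$. In particular $\max_\mu|y_\mu-y_\mu^\circ|\le N^{-c}$ w.h.p. Write $H=I_p\otimes D+P$, where
$$D=\sum_\mu\frac{\hat y_\mu-y_\mu}{a+y_\mu}x_\mu x_\mu^\top,\qquad P=\frac2p\sum_\mu\frac{\lambda_\mu\lambda_\mu^\top\otimes x_\mu x_\mu^\top}{a+y_\mu}\succeq0 ,$$
and define $D^\circ,P^\circ$ likewise. The weights of $D-D^\circ$ are
$$\frac{\hat y-\hat y^\circ}{a+y}-\frac{(a+\hat y^\circ)(y-y^\circ)}{(a+y)(a+y^\circ)},$$
and Lemma 5 applies to both terms. In the scalar case $\hat y^\circ=1$, and for the first term we take $J=W^\top W/(pN)$, whose norm is at most $C(1/p+1/N)$. In both cases $\|D-D^\circ\|=o(\eta)$. Lemma 5 with $\varepsilon=C$ also gives $\|D\|\le(\log N)^C$.

In the scalar case, $\Lambda(t)\ge\lambda_{\min}(D+t\Pi_*)$ because $P\succeq0$. For the converse, let $v$ be a lowest eigenvector of $D+t\Pi_*$, and average the Rayleigh quotients of the $p$ vectors $e_j\otimes v$. The contribution of $P$ is at most
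$$\frac2{ap}\max_\mu\hat y_\mu\,\Big\|\sum_\mu x_\mu x_\mu^\top\Big\|\le\frac{C\alpha\log N}p=o(\eta).$$

In the matrix case, $\lambda=\Gamma\lambda^\circ$. With $\boldsymbol\Gamma=\Gamma\otimes I$, the matrix $P$ lies between the two matrices $(1\pm N^{-c})\boldsymbol\Gamma P^\circ\boldsymbol\Gamma$. Using the bound on $\|D\|$, we see that $H+t\Pi$ lies between
$$(1\pm N^{-c})\,\boldsymbol\Gamma(H^\circ+t\Pi^\circ)\boldsymbol\Gamma\pm o(\eta)I .$$
Congruence by $\boldsymbol\Gamma$ multiplies the lowest eigenvalue by $1+O(N^{-c})$. That eigenvalue has modulus at most $\|D^\circ\|+|t|+\operatorname{Tr}P^\circ/(pN)\le(\log N)^C$, which completes the proof. ∎

From now on we work in the reduced model and drop the circles. There $y$ and $\hat y$ have exactly the laws used in (3). Let $U$ be the span of the orthonormalized nodes.

## C Location of the Lowest Eigenvalue

### C.1 Extreme Samples

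Let $R_{\max}$ be the largest value of $R_+$ among the samples, which is positive w.h.p. Put $s_{\rm loc}=1+1/R_{\max}$. The smallest eigenvalue among all the $C_\mu$ is $-1/s_{\rm loc}$.

Call a sample *extreme* if $(y-\hat y)/(a+\hat y)>r_0$, and *regular* otherwise. Let $\pi$ be the probability that a sample is extreme. We choose the deterministic level $r_0$ according to $\ell=\lim(\log N)/p^*$.

**(a) $\ell=0$.** Take any constant $r_0>0$. Then $\pi\le e^{-cp^*}$, so w.h.p. no sample is extreme.

**(b) $0<\ell<\infty$.** By Cramér's theorem, $(y,\hat y)$ obeys a large deviation principle at speed $p^*/2$, with the good convex rate function in (5). Also $\log M\sim\ell p^*$. For $\gamma'<\gamma$, the set $\{(y-\hat y)/(a+y)>\gamma'\}$ contains a point of rate less than $2\ell$, by convexity. For $\gamma'>\gamma$, the infimum of the rate on its closure exceeds $2\ell$. Hence $s_{\rm loc}\to1/\gamma$. Take $r_0=\gamma/(4(1-\gamma))$.

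**(c) $\ell=\infty$, including fixed $p^*$.** For large $r$, chi-square tail bounds give
$$\mathbb P(y>ar)\le e^{-cp^*r},\qquad \mathbb P(R_+>r)\ge\mathbb P\big(\hat y\le2,\ y>(a+12)r\big)\ge e^{-Cp^*r}.$$
Take $r_0$ to be a small constant multiple of $(\log N)/p^*$.

In all three cases $s_{\rm loc}\to1/\gamma$ and $\alpha\sqrt\pi\to0$. In cases (b) and (c), the block size and $\dim U$ are $N^{o(1)}$, and $\pi\le N^{-c}$. In these two cases, w.h.p. there are at most $N^{1-c}$ extreme samples and $R_{\max}\ge3r_0$.

We now restrict the expectations in (3) to regular samples. This defines $V,z,\theta$ for $0<s\le1+1/(2r_0)$, and (4) still holds. In this range the denominator $a+sS+(1-s)y$ is at least $a/2$ on regular samples. Therefore
$$|\psi_s|\le2s|y-S|/a,\qquad -1<\psi_s\le2sr_0=O(\log N).\tag{16}$$
By (2), $\alpha\,\mathbb E[(1+y+\hat y)|y-S|^k]=O(1)$ for each $k\ge2$. It follows that $|\theta(s)-1/s|\le C$. It also follows that $V',z',z'',\theta',\theta''$ are bounded for $s\ge c$.

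### C.2 Outlier and Edge

Let $\bar s\le1+1/(2r_0)$ be deterministic and bounded below, with $V(\bar s)\le1-c$. By (4), $z'\ge c$ and $-\theta'\ge c$ on $(0,\bar s]$. Let $s_*(t)$ be the zero of $\theta+t$ in this interval, or $+\infty$ if there is none. For bounded $t$ we have $s_*(t)\ge c$.

**Proposition 7.** *Let $t$ be deterministic and bounded, and put $\sigma=\min\{s_*(t),s_{\rm loc}\}$. W.h.p., if $\sigma\le\bar s-(\log N)^{-2}$, then*
$$\Lambda(t)=z(\sigma)+O(\eta).$$

*Proof.* First fix a deterministic $s\in[c,\bar s]$ and a bounded $t'$ with $\theta(s)+t'\ge\eta$.

**Step 1: regular samples.** We apply Proposition 4 with $K_\mu=sC_\mu$ for regular samples and $K_\mu=0$ for extreme ones. For a regular sample the eigenvalues of $\Psi$ are the values of $\psi_s$, so (16) bounds $\|\Psi\|$. With $c_0$ small, take
$$A_0=s(t'\Pi-z(s))-M\Sigma,\qquad \Omega=M\mathbb E[\mathbf x\Psi^2\mathbf x^\top]+c_0I .$$
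Then $A_M=s(H_{\rm reg}+t'\Pi-z(s))$, where $H_{\rm reg}$ is the sum over regular samples.

The matrix $\Psi$ is even in $u$, even in $\lambda$, and independent of the component of $x$ in $U^\perp$. So $A_0$ and $\Omega$ are block diagonal with respect to $U^\perp$, the teacher span and the student span. By rotational invariance in $u$ and in $\lambda$, the first two blocks are scalar:

- On $\mathbb R^p\otimes U^\perp$, we have $A_0=I$ and $\Omega=(V(s)+c_0)I$.
- On the range of $\Pi$, we have $A_0=s(\theta(s)+t')I\succeq c\eta I$ and $\Omega=(\alpha\mathbb E[y\psi_s^2]+c_0)I\preceq CI$.

The student block exists only in the matrix case. For fixed $y$, let $f(S)$ denote $\psi_s$ as a function of $S$:
$$f(S)=\frac{a+y}{a+sS+(1-s)y}-1 .$$
It is convex and decreasing on the half-line where $R\le r_0$. Put $\zeta=f(\hat y)-f(3\hat y)\ge0$ and $\hat\lambda=\lambda/|\lambda|$. On regular samples $\Psi=f(\hat y)I-\zeta\hat\lambda\hat\lambda^\top$.

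A unit vector of the student block is a $p\times p$ matrix $B$ with $\|B\|_F=1$, and $\mathbf x^\top$ maps it to $B\lambda/\sqrt N$. With expectations restricted to regular samples, the quadratic forms of $A_0$ and $\Omega$ satisfy
$$A_0[B]=1+\alpha\mathbb E\big[(1-\hat y)f(\hat y)-\zeta/p\big]+\alpha\mathbb E\big[\zeta(\hat\lambda^\top B\lambda)^2\big],\tag{17}$$
$$\Omega[B]\le c_0+2\alpha\mathbb E[\hat yf(\hat y)^2]+2\alpha\mathbb E\big[\zeta^2(\hat\lambda^\top B\lambda)^2\big].$$

We claim that the middle term of (17) is at least $-o(1)$. Extend $f$ to all $S\ge0$ by its tangent at the endpoint of the half-line. The extension is convex, $C^1$, and bounded by $C(1+y)^2$. Removing the restriction to regular samples therefore costs $O(\alpha\sqrt\pi)=o(1)$. For the unrestricted expectation, integration by parts under the Gamma law and convexity give
$$\mathbb E[(1-\hat y)f(\hat y)]=-\frac2p\mathbb E[\hat yf'(\hat y)]\ge\frac1p\mathbb E[f(\hat y)-f(3\hat y)].$$
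This proves the claim. Since $\zeta=O(\log N)$ on regular samples and $\alpha\mathbb E[\hat yf(\hat y)^2]=O(1)$, we get $\Omega[B]\le C(\log N)A_0[B]$.

Thus $\Omega\preceq N^{o(1)}A_0$ on all blocks. It follows that $A_0^{-1}$ and $A_0^{-1}\Omega A_0^{-1}$ have norm at most $N^{o(1)}$. Their blocks on $\mathbb R^p\otimes U$ contribute at most $N^{o(1)}\dim U/N$ to the partial traces. These partial traces are therefore $I+O(N^{-c})$ and $(V(s)+c_0)I+O(N^{-c})$. All hypotheses of Proposition 4 hold.

**Step 2: extreme samples.** This step is needed only in cases (b) and (c). Let the columns of $X$ be the extreme inputs, and put $\mathbf X=I_p\otimes X$. Let $\mathbf K$ be block diagonal, with the corresponding blocks $sC_\mu$. W.h.p. $\|\mathbf K\|=O(\log N)$, and
$$s(H+t'\Pi-z(s))=A_M+\mathbf X\mathbf K\mathbf X^\top .$$
Condition on the set of extreme indices and on the regular samples. This fixes $G$, while the components of the extreme inputs in $U^\perp$ remain independent Gaussians. Their components in $U$ w.h.p. have squared length at most $N^{-1+o(1)}$. Resampling those components shows that $X$ is within $N^{-c}$, in norm, of a matrix with independent $\mathcal N(0,1/N)$ entries that is independent of $G$.

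Apply (T1) to this Gaussian matrix, with a net in dimension at most $N^{1-c}$. Taking $\kappa$ small in Proposition 4, we obtain
$$\mathbf X^\top G\mathbf X=I+O(N^{-c}).$$
Now use (9). Regular samples satisfy $I+sC_\mu\succ0$, so any sample that violates this inequality is extreme. We conclude that
$$s\le s_{\rm loc}-\eta\ \Rightarrow\ \Lambda(t')>z(s),\qquad s\ge s_{\rm loc}+\eta\ \Rightarrow\ \Lambda(t')<z(s).\tag{18}$$
In case (a), $s_{\rm loc}>\bar s$ w.h.p., and (18) follows from Step 1 alone.

**Step 3: a test vector.** Suppose that $\theta(s)+t'=\eta$. Take $v$ in the range of $\Pi$ and put $\varphi=Gv/|Gv|$. Since $v^\top Gv=(s\eta)^{-1}+o(1)$,
$$\varphi^\top A_M\varphi=\frac{v^\top Gv}{|Gv|^2}\le\frac1{v^\top Gv}=O(\eta).$$
The resampling of Step 2 shows that $|\mathbf X^\top\varphi|\le N^{-c}$ w.h.p. Therefore
$$\Lambda(t')\le z(s)+O(\eta).\tag{19}$$

**Step 4: conclusion.** The events above that depend on $s$ fail with polynomially small probability. So (18) holds w.h.p. at every point $s$ of a grid of mesh $\eta$, with $t'=\max\{t,\eta-\theta(s)\}$.

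For the lower bound, choose a grid point below $\sigma$ at a distance that is a large constant multiple of $\eta$. There $t'=t$, and (18) gives $\Lambda(t)\ge z(\sigma)-O(\eta)$.

For the upper bound we use that $\Lambda$ is nondecreasing. If $\sigma=s_{\rm loc}$, apply (18) at a grid point in $[\sigma+\eta,\sigma+2\eta]$. If $\sigma=s_*(t)$, apply (19) with the deterministic values $s=s_*(t)$ and $t'=t+\eta$. Lemma 6 transfers the estimate to the original Hessian. ∎

## D Derivation of the Thresholds and Overlaps

For the original Hessian, $\Lambda$ is concave and $\Lambda(t)\le h_1+tm^2$. Hence, for $t>0$ and $t_1<t_2\le0$,
$$\frac{\Lambda(t)-\Lambda(0)}t\le m^2\le\frac{\Lambda(t_2)-\Lambda(t_1)}{t_2-t_1}.\tag{20}$$

### D.1 A Common Criterion

In Theorems 1 and 2, the truncated functions $V,\theta,\theta'$ have limits $V_\infty,\theta_\infty,\theta_\infty'$, which we compute in D.2. The convergence is locally uniform by the derivative bounds of C.1. Put
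$$s_e=\sup\{s\le1/\gamma:V_\infty(s)<1\},\qquad \mathfrak m(s)=\frac{1-V_\infty(s)}{-s^2\theta_\infty'(s)}.$$
In case (a), choose $r_0$ so small that $1+1/(2r_0)>s_e$. There are three situations.

**Outlier: $\theta_\infty(s_e)<0$.** Let $s_*<s_e$ be the zero of $\theta_\infty$, and fix $\bar s\in(s_*,s_e)$. For small fixed $|t|$, Proposition 7 gives $\Lambda(t)=z(s_*(t))+o(1)$. The derivative of $z(s_*(t))$ is $-z'/\theta'$. Letting $N\to\infty$ and then $t\to0$ in (20), with $t_1=-t$ and $t_2=0$, yields $m^2\to\mathfrak m(s_*)>0$. Since $\Pi$ has rank $pp^*$, interlacing also gives $h_{pp^*+1}\ge\Lambda(t)\ge h_1+ct$ w.h.p., for small fixed $t>0$.

**Sharp edge: $\theta_\infty(s_e)>0$ and $V_\infty(s_e)=1$.** Fix $s_1<s_2<\bar s<s_e$ and put $t_j=-\theta(s_j)<0$. Proposition 7 gives $\Lambda(t_j)=z(s_j)+o(1)$. By (20) and the mean value theorem, $m^2\le\max_{[s_1,s_2]}\mathfrak m+o(1)$. This maximum tends to zero as $s_1\uparrow s_e$, so $m\to0$.

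**Smooth edge: $\theta_\infty(s_e)>0$ and $V_\infty(s_e)<1$.** Now $s_e=1/\gamma$, and we are in case (b) or (c). Take $\bar s=\min\{1+1/(2r_0),\,s_e+c\}$ with $c$ small. W.h.p. $s_{\rm loc}\le\bar s-(\log N)^{-2}$, and $\theta(s_{\rm loc})$ exceeds a positive constant. So $\Lambda(t)=z(s_{\rm loc})+o(1)$ for small fixed $|t|$, and (20) gives $m\to0$.

### D.2 Evaluation of the Criterion

**Proof of Theorem 1.** Put $b=s/(1+a)$. Let $\xi,\xi'$ be independent standard Gaussians. Conditionally on $S=\hat y$, the central limit theorem gives
$$\sqrt{p^*/2}\;(y-1,\ \psi_s)\ \Rightarrow\ \big(\xi,\ b(\xi-\sqrt\omega\,\xi')\big).$$
Conditionally on $S=3\hat y$, we have $\psi_s\to-2b/(1+2b)$. This branch has weight $\alpha/p\to\delta\omega/2$. The bound (16) supplies uniform integrability. Hence
$$\alpha\mathbb E[(y-1)\psi_s]\to\delta b,\qquad \alpha\mathbb E[(y-1)\psi_s^2]\to0,$$
and
$$V_\infty(s)=\delta b^2\Big(1+\omega+\frac{2\omega}{(1+2b)^2}\Big),\qquad \theta_\infty(s)=\frac{1-\delta b}s,\qquad \mathfrak m=1-V_\infty .$$
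The zero of $\theta_\infty$ is $s_*=(1+a)/\delta$, and $1-V_\infty(s_*)=\chi_\omega(\delta)$. Since $V_\infty$ is strictly increasing, $s_*<s_e$ holds exactly when $\chi_\omega(\delta)>0$ and $\delta>(1+a)\gamma$. This is the condition $\delta>\delta_{\rm BBP}$. In the same way, $\delta<\delta_{\rm BBP}$ gives $s_*>s_e$, so that $\theta_\infty(s_e)>0$. The theorem follows from D.1. ∎

**Proof of Theorem 2.** Here $\gamma=1$ and $r_0\to\infty$. By (16), the truncated functions and their derivatives converge on $(0,1]$ to those in (3). Statements 1 and 2 follow from D.1.

Now let $p=\infty$. Then $0<\psi_s/(y-1)\le1/(1+a)$ for $s\le1$, so
$$V(s)<\alpha\mathbb E[(y-1)\psi_s]\le\alpha\mu_1 .$$
If $V(s_e)=1$, this gives both $\theta(s_e)<0$ and $\alpha\mu_1>1$. Otherwise $s_e=1$ and $\theta(s_e)=1-\alpha\mu_1$. In either case $\theta(s_e)$ has the sign of $1-\alpha\mu_1$.

From $\mathbb E(y-1)^2=2/p^*$ and $\mathbb E(y-1)^3=8/p^{*2}$ we get
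$$\mu_1=\frac2{p^*(1+a)},\qquad \mathbb ER^2=\frac{\mu_1}{1+a},\qquad \mu_2=\frac{4\mu_1}{p^*(1+a)}.$$
As $\alpha\downarrow1/\mu_1$ we have $s_*\uparrow1$. By (4), the squared overlap tends to the value $m_c^2$ in (8), which is $ap^*/((1+a)p^*+4)$. ∎

### D.3 The Critical Window

**Proof of Theorem 3.** We first find the law of $R_{\max}$. Put $k=p^*/2$. The event $R_+>r$ is the event $y>ar+(1+r)\varsigma\hat y$. As $\xi\to\infty$,
$$\mathbb P(y>\xi)\sim\frac{(k\xi)^{k-1}e^{-k\xi}}{\Gamma(k)} .$$
Tilting by $e^{-k(1+r)\varsigma\hat y}$ rescales the law of $\hat y$ by the factor $p/(p+\varsigma p^*(1+r))$. Under the tilted law, $\varsigma\hat y$ has mean $p/(p+p^*r)+O(1/r)$, variance $O(1/r)$ and bounded moments, all uniformly in $p$. Therefore, uniformly in $1\le p\le\infty$,
$$\mathbb P(R_+>r)\sim\frac{(\beta(r)r)^{k-1}}{\Gamma(k)}\,e^{-kar}\Big(1+\frac{\varsigma p^*(1+r)}p\Big)^{-p/2}\qquad(r\to\infty).\tag{21}$$
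This gives $r_N\asymp\log N$ and the asymptotics stated after Theorem 3. It also gives $\mathbb P(R_+>r+\xi/\beta(r))\sim e^{-\xi}\,\mathbb P(R_+>r)$ for fixed $\xi$.

In the scalar case the reduced model has $p=\infty$. This substitution changes each $\mu_j$ by $O(p^{-1/2})$ and, by (21), changes $r_N$ by $o(1)$. It thus changes $\alpha_N$ and $w_N$ by $o(w_N)$, which does not affect the statement.

Since $M\sim\alpha_{\rm BBP}N$, the variable $\mathcal G_N=\beta(r_N)(R_{\max}-r_N)$ satisfies
$$\mathbb P(\mathcal G_N\le\xi)\to\exp(-e^{-\xi}).$$

Next we expand $\theta$ near $s=1$. For $0\le\tau\le1/(2r_0)$, regular samples satisfy
$$\psi_{1+\tau}=R+\tau(R+R^2)+\tau^2(R^2+R^3)+O\big(\tau^3(1+R^4)\big).$$
The truncation changes moments by $O(N^{-c})$. Taking $\tau=1/R_{\max}$ gives
$$s_{\rm loc}\,\theta(s_{\rm loc})=1-\alpha\Big(\mu_1+\frac{\mu_1+\mu_2}{R_{\max}}+\frac{\mu_2+\mu_3}{R_{\max}^2}\Big)+O\big((\log N)^{-3}\big).$$
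Substituting $R_{\max}=r_N+\mathcal G_N/\beta(r_N)$, we obtain
$$s_{\rm loc}\,\theta(s_{\rm loc})=\mu_1w_N\Big(\mathcal G_N-(1+o(1))\frac{\alpha-\alpha_N}{w_N}+o_{\mathbb P}(1)\Big).$$
We have $w_N\asymp(\log N)^{-2}$, and the Gumbel law has no atoms. Hence $|\theta(s_{\rm loc})|\ge(\log N)^{-5/2}$ w.h.p., and $\mathbb P(\theta(s_{\rm loc})<0)\to\phi(x)$.

Finally, apply Proposition 7 with $\bar s=1+1/(2r_0)$ and $t\in\{0,\pm(\log N)^{-3}\}$. This is allowed because $V(\bar s)=\mathbb ER^2/\mu_1+o(1)\le1-c$ and $R_{\max}\ge3r_0$ w.h.p. The error $\eta$ is $o((\log N)^{-3})$.

- If $\theta(s_{\rm loc})>0$, then $\sigma=s_{\rm loc}$ for all three values of $t$. So (20) gives $m^2=o(1)$.
- If $\theta(s_{\rm loc})<0$, then $\sigma=s_*(t)$ for all three values, and $s_*(t)\to1$ because $\theta(1)\to0$. So (20) gives $m^2=-z'(1)/\theta'(1)+o(1)=m_c^2+o(1)$. ∎
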